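# The Worth of a Demonstration: Matching Regret Exponents for Boltzmann Experts in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that learns an average-reward MDP for $T$ steps after watching a Boltzmann expert for $N$ steps. Under a uniform action gap, Tang et al. bound the Bayesian regret by a constant plus $\tilde O(\sqrt T)$ times a factor that decays exponentially in $N$. We find the best possible rate of decay. Near any communicating kernel that meets a nondegeneracy condition, the minimax regret is $e^{-EN}\sqrt T$, up to an additive constant, a factor $O(\log T)$, and an error in $E$ that vanishes with the size of the neighborhood. The exponent $E$ is an explicit Chernoff or Bhattacharyya rate between two solutions of the same Bellman equation. Bounded regret therefore begins at $N=\log T/(2E)$. This is always fewer demonstrations than the estimation-error method can certify, by a factor of at most two. Our lower bound gives $\Omega(\sqrt T)$ regret on five states with constant gap and diameter. It also shows that $e^{\Omega(\beta S)}\log T$ demonstrations can be necessary with $S$ states and deliberateness $\beta$.

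## 1 Introduction

Demonstrations are collected to spare a learning agent the cost of exploration. A basic question is how much regret each demonstration removes, and how many are needed before the regret stops growing with the horizon.

Tang et al. [1] give an upper bound for average-reward MDPs in two steps. First, their algorithm inf-iPSRL has Bayesian regret $O(1)+\tilde O(\sqrt{\varepsilon T})$, where $\varepsilon$ is the probability that a policy sampled from the offline posterior is not the optimal one. Second, under a uniform action gap and uniform communication, a sufficiently deliberate expert gives $\varepsilon\le 2S(1+1.06N)e^{-c_0N}$.

This guarantee looks improvable in three places. A constant gap usually replaces $\sqrt T$ by $\log T$. The constant $c_0$ is exponentially small in $\beta S$. Finally, the passage through $\varepsilon$ may itself be lossy.

In this paper we show that the first two features are unavoidable, and we compute the loss from the third. When an MDP has several optimal recurrent classes, its Bellman equation can have several solutions with different greedy policies. Under our nondegeneracy condition, each solution with a positive gap is the relative value function of an arbitrarily close MDP. Two such MDPs have almost identical transitions, yet their experts make mistakes at visibly different rates. The regret is governed by how quickly these mistakes separate the two.

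**Related Work.** The closest work is [1] and its episodic predecessor [2], both of which prove upper bounds. Demonstrations are also analyzed for bandits in [3] and for episodic policy identification in [4].

Without demonstrations, an action gap gives logarithmic regret in episodic MDPs [5]. For average reward, the $\sqrt T$ lower bound of [6] uses action gaps that shrink with $T$, and its logarithmic upper bound needs a gap between the gains of policies. The asymptotic theory of [7, 8] concerns a fixed instance, and the minimax results of [9, 10] assume no gap. We know of no earlier determination of the regret exponent of demonstrations in this model.

We borrow several ideas. The structure of the Bellman solution set is due to Schweitzer and Federgruen [11]. The instability of relative values under small perturbations was used in [12] to show that their span cannot be estimated. The error exponents for testing Markov chains go back to [13, 14]. The trade-off between regret under a favored hypothesis and under its alternatives is known for bandits [15, 16]. Our upper bound uses the main theorem of [1] as a subroutine.

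**Main contributions.** (i) We prove regret lower and upper bounds with matching exponents, and obtain a sharp threshold for bounded regret. (ii) We identify a reachability condition, called masking, that decides which testing exponent applies. (iii) We find the best exponent for $\varepsilon$ and show that substituting it into $\sqrt{\varepsilon T}$ never gives the best exponent for regret. (iv) We compute $E$ in an example where a highly deliberate expert is an exponentially worse teacher than a moderate one.

## 2 Preliminaries

**Notations.** For a signed measure $m$ and a function $f$ on states, $mf=\sum_s m(s)f(s)$. We write $\mathbf e_s$ for a point mass and $\|\cdot\|$ for the largest absolute entry. For a kernel $\theta$, let $\theta_{s,a}=\theta(\cdot|s,a)$ and let $\theta_\pi$ be the transition matrix of a policy $\pi$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the fixed quantities $P,r,\Delta,\beta,\zeta,\eta$ introduced below. They never depend on $N$ or $T$.

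**Problem formulation.** We use the model of [1]. There are $S$ states and $A$ actions. The rewards $r(s,a)\in[0,1]$ and the initial distribution are known, and the kernel $\theta$ is unknown. For communicating $\theta$, the Bellman equation
$$\rho+v(s)=\max_a\,[\,r(s,a)+\theta_{s,a}v\,]$$
is solvable, and it forces $\rho$ to equal the optimal gain $\rho_\theta$. We identify solutions that differ by a constant and normalize them to vanish at a reference state. For a solution $v$, put
$$q_v(s,a)=r(s,a)+\theta_{s,a}v,\qquad \gamma_v(s,a)=\rho_\theta+v(s)-q_v(s,a)\ge0,\qquad \pi_v^\beta(a|s)\propto e^{\beta q_v(s,a)},$$
where $\beta\in(0,\infty)$ is known.

Call $v$ *$\Delta$-strict* if, in each state, all actions but one have $\gamma_v\ge\Delta$. Call it *strict* if this holds for some $\Delta>0$. A strict solution has a unique greedy policy $\pi_v$. The relative value function $v_\theta$ is the solution obtained in the vanishing-discount limit, and we write $q_\theta,\gamma_\theta,\pi_\theta$ for its associated quantities.

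The agent receives a trajectory $D=(\bar s_0,\bar a_0,\dots,\bar s_N)$ of the policy $\pi^\beta_{v_\theta}$ from a fixed state $\bar s_0$. It then acts for $T\ge3$ steps. By telescoping, its regret satisfies
$$\mathfrak R_T(\theta):=T\rho_\theta-\mathbb E\sum_{t<T}r(s_t,a_t)=G_T(\theta)+\mathbb E[v_\theta(s_T)-v_\theta(s_0)],\tag{1}$$
where $G_T(\theta)=\mathbb E\sum_{t<T}\gamma_\theta(s_t,a_t)\ge0$. The Bayesian regret $\mathfrak{BR}_T$ is the average of $\mathfrak R_T$ over a prior.

Tang et al. assume the following for every kernel in the family.

- **(A1)** $\theta$ is communicating.
- **(A2)** $v_\theta$ has span at most $\bar v$.
- **(A3)** $v_\theta$ is $\Delta$-strict.
- **(A4)** For any two states, some stationary policy leads from the first to the second within $S$ steps with probability at least $\delta$.

To obtain an exact exponent we work locally. Fix $\Delta>0$ and a communicating kernel $P$ with smallest positive entry $p$. Let $\mathcal V$ be the set of $\Delta$-strict solutions for $P$. For $0<\eta\le\min(p,\Delta)/2$, define
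$$\Theta_\eta=\{\theta:\ \|\theta-P\|\le\eta,\ v_\theta\text{ is }(\Delta-\eta)\text{-strict}\},\qquad \mathfrak R^\star_\eta(N,T)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta_\eta}\mathfrak R_T(\theta).$$

**Lemma 2.1.** *The family $\Theta_\eta$ satisfies (A1)–(A4) with gap $\Delta/2$, $\delta=(p/2)^S$ and $\bar v=S/\delta$. The set $\mathcal V$ is compact. For every $\xi>0$ and all sufficiently small $\eta$, each $\theta\in\Theta_\eta$ admits $v\in\mathcal V$ with $\|v_\theta-v\|\le\xi$, $\|q_\theta-q_v\|\le\xi$ and $\pi_\theta=\pi_v$.*

The next lemma is the part of the theory of [11] that we need.

**Lemma 2.2.** *For a communicating kernel $\theta$, let $v$ be a strict solution with greedy policy $\pi$. Let $v'$ be any solution, let $\pi'$ be greedy for it, and put $d=v'-v$.*

*(a) $\theta_{s,a}d-d(s)=\gamma_v(s,a)-\gamma_{v'}(s,a)$. In particular, $\theta_\pi d\le d\le\theta_{\pi'}d$.*

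*(b) On each recurrent class of $\pi'$, the policies agree and $d$ is constant.*

*(c) If $\pi$ has only one recurrent class, then $v'=v$.*

By (b), the greedy policies of all strict solutions for $P$ have the same recurrent classes and take the same actions on them. We call these simply the *classes*. Only our lower bounds use the following condition, which does not depend on the choice of $v\in\mathcal V$.

**Assumption 2.3.** Each class contains a state $y$ such that $v$ is not constant on the support of $P_{y,\pi_v(y)}$.

Equivalently, the cumulative reward in each class has positive asymptotic variance.

## 3 The regret exponent of demonstrations

### 3.1 Matching bounds

Call $v,v'\in\mathcal V$ *twins* if $\pi_v\ne\pi_{v'}$. If there are no twins, Lemma 2.1 shows that for small $\eta$ one policy is optimal throughout $\Theta_\eta$. The regret is then bounded, and we set $E=\infty$.

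Let $Q_v$ be the law of $D$ under the kernel $P$ and the policy $\pi_v^\beta$. With $\operatorname{sr}$ denoting spectral radius, define
$$K_\alpha(s,s')=\sum_a\pi_v^\beta(a|s)^{1-\alpha}\,\pi^\beta_{v'}(a|s)^{\alpha}\,P(s'|s,a),\qquad \Lambda_{v,v'}(\alpha)=-\log\operatorname{sr}(K_\alpha).$$

**Lemma 3.1.** *Let $v,v'$ be strict solutions for $P$ with different greedy policies. For each real $\alpha$,*
$$\sum_DQ_v(D)^{1-\alpha}Q_{v'}(D)^\alpha\asymp e^{-N\Lambda_{v,v'}(\alpha)}.\tag{2}$$
*The function $\Lambda_{v,v'}$ is concave and differentiable, vanishes at $0$ and $1$, and is positive in between. Moving each of $v,v'$ by at most $\xi$ changes it by at most $2\beta\xi$ on $[0,1]$.*

Let $U_v(u)$ be the set of states reachable from $u$ under $P$ and $\pi_v$, including $u$. We say that $v$ **masks** $v'$ if some state $u$ satisfies
$$\pi_v(u)\ne\pi_{v'}(u)\qquad\text{and}\qquad (v'-v)(u)=\max_{s\in U_v(u)}(v'-v)(s).\tag{3}$$
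The proofs show that under (3), an agent following $\pi_v$ can keep making mistakes without seeing any evidence against $v$. Otherwise, its own trajectory refutes $v$ after $\tilde O(\sqrt T)$ mistakes.

Put $\bar\alpha(v,v')=1/2$ if $v$ masks $v'$, and $\bar\alpha(v,v')=1$ otherwise. The exponent is
$$E(v,v')=\max_{0\le\alpha\le\bar\alpha(v,v')}\Lambda_{v,v'}(\alpha),\qquad E=E(P)=\inf_{\text{ordered twins }(v,v')}E(v,v').\tag{4}$$
By concavity, $E(v,v')$ is either the Chernoff rate $\max_{[0,1]}\Lambda_{v,v'}$ or the Bhattacharyya rate $\Lambda_{v,v'}(1/2)$. The set of twins is compact, so $E>0$.

**Theorem 3.2.** *Suppose $P$ has twins. For every $\zeta>0$ and every sufficiently small $\eta>0$, we have, for all $N\ge0$ and $T\ge3$,*
$$\mathfrak R^\star_\eta(N,T)\le C+C\,e^{-(E-\zeta)N}\sqrt T\log T.\tag{5}$$
*Under Assumption 2.3 we also have*
$$\mathfrak R^\star_\eta(N,T)\ge c\,e^{-(E+\zeta)N}\sqrt T-C.\tag{6}$$
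*The lower bound holds for the Bayesian regret of every algorithm under the uniform prior on two kernels, which may depend on $N$ and $T$.*

Substituting $N=\lceil x\log T\rceil$ gives the threshold.

**Corollary 3.3.** *Suppose $P$ has twins and Assumption 2.3 holds. If $x<1/(2E)$, the minimax regret is at least $T^{1/2-xE-o(1)}$ for every $\eta$. If $x>1/(2E)$, it is bounded in $T$ for all sufficiently small $\eta$.*

The upper bound extends to every family covered by the assumptions of [1].

**Corollary 3.4.** *Let $\Theta$ satisfy (A1)–(A4), and let $E'$ be a finite number smaller than $E(P)$ for every $P$ in the closure of $\Theta$. Some algorithm has regret $O((1+e^{-E'N}\sqrt T)\log T)$ on $\Theta$, with a constant depending on $\Theta$ and $E'$. If no kernel in the closure has twins, regret $O(\log T)$ is attainable without demonstrations.*

**Remark 3.5.** The expert's actions cannot be replaced by a comparable amount of transition data. In the setting of Corollary 3.3, an agent with no demonstrations but $T$ independent samples from every row of the kernel still has regret $\Omega(\sqrt T)$ (Lemma B.2).

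### 3.2 Comparison with the estimation error of the optimal policy

Let $\varepsilon^\star_\eta(N)$ be the supremum, over priors on $\Theta_\eta$, of the mismatch probability $\varepsilon$ of [1]. Put
$$E_{\rm id}=\min_{\text{twins }(v,v')}\ \max_{0\le\alpha\le1}\Lambda_{v,v'}(\alpha).$$

**Proposition 3.6.** *Suppose $P$ has twins and Assumption 2.3 holds. For every $\zeta>0$ and all sufficiently small $\eta$,*
$$c\,e^{-(E_{\rm id}+\zeta)N}\le\varepsilon^\star_\eta(N)\le C\,e^{-(E_{\rm id}-\zeta)N}.$$
*Moreover, $E_{\rm id}/2<E\le E_{\rm id}$.*

Even with the best uniform bound on $\varepsilon$, the expression $\sqrt{\varepsilon T}$ thus becomes bounded only at $N\approx\log T/E_{\rm id}$. This exceeds the true threshold by the factor $2E/E_{\rm id}\in(1,2]$. Section 5 shows that neither end of this interval can be moved.

## 4 An algorithm attaining the exponent

Put $\omega=\sqrt T\log T$. By minimax duality, the prior-dependent bound of [1] yields an algorithm that favors a chosen policy.

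**Lemma 4.1.** *Let $\pi=\pi_\theta$ for some $\theta\in\Theta_\eta$, and let $\epsilon\in[0,1]$. From any initial state, there is an algorithm $\mathsf A(\pi,\epsilon)$ without demonstrations such that, on $\Theta_\eta$,*
$$G_T(\theta)\le C\omega\sqrt\epsilon\quad\text{if }\pi_\theta=\pi,\qquad G_T(\theta)\le C\omega/\sqrt\epsilon\quad\text{otherwise}.$$
*The constant does not depend on $\epsilon$.*

Fix $\xi=\min\{\zeta/(7\beta),\Delta/4\}$. Cover $\mathcal V$ by finitely many compact cells $\mathcal V_i\subseteq\mathcal V$ of diameter at most $\xi$. Each cell has a single greedy policy $\pi_i$. Write $i\rhd j$ if some member of $\mathcal V_i$ masks some member of $\mathcal V_j$.

Assign each $\theta\in\Theta_\eta$ to a cell containing the solution supplied by Lemma 2.1. This partitions $\Theta_\eta$ into sets $\Theta^i$, and we discard the empty ones. Pick $v_i\in\mathcal V_i$ and set
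$$W_i(D)=\prod_{t<N}e^{4\beta\xi}\,\pi^\beta_{v_i}(\bar a_t|\bar s_t)\,\big(P(\bar s_{t+1}|\bar s_t,\bar a_t)+\eta\big).$$
For $\theta\in\Theta^i$ we have $\|q_\theta-q_{v_i}\|\le2\xi$, and hence $\mathbb P_\theta(D)\le W_i(D)$.

**Algorithm 1.** Sort the cells by decreasing $W_i(D)$, and write $i\prec l$ if $i$ precedes $l$. For each cell $i$ in this order, run the following phase, stopping at time $T$.

1. Set $\epsilon_i=\max\{W_l/W_i:\ i\prec l,\ i\rhd l\}$, with $\max\emptyset=0$. Start $\mathsf A(\pi_i,\epsilon_i)$ from the current state.
2. Within the phase, let $n(s)$ count the plays of $(s,\pi_i(s))$, and let $n(s,s')$ count those followed by $s'$. Let $m$ count all other steps. Say that $\theta$ *fits* if $|n(s,s')-n(s)\theta(s'|s,\pi_i(s))|\le\omega$ for all $s,s'$.
3. After each step, if $m>\omega$, fall back to a fresh run of $\mathsf A(\pi_i,1)$ for all remaining time. Otherwise, if no member of $\Theta^i$ fits, end the phase.

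If the cells run out, act arbitrarily.

The algorithm budgets exploration only against alternatives that the current cell masks. The next lemma shows that the others reveal themselves.

**Lemma 4.2.** *Let $\eta$ be sufficiently small. Suppose $\pi_i\ne\pi_j$ and $i\not\rhd j$. If at some moment of phase $i$ we have $m\le\omega$, and some $\theta\in\Theta^i$ and $\theta'\in\Theta^j$ both fit, then*
$$\sum_{u:\,\pi_i(u)\ne\pi_j(u)}n(u)=O(\omega).$$

## 5 Examples

**Two rooms.** Take two rooms $X,Y$ with two states each, and a junction $u$. The states of a room pay $1/4$ and $3/4$, and the junction pays $0$. In a room, *stay* moves to a uniform state of that room, and *leave* moves to $u$. At $u$, the agent chooses a room and enters it uniformly.

The gain is $1/2$. Let $V_X,V_Y$ be the averages of a solution over the rooms, and put $z=V_X-V_Y$. The Bellman equation gives $v(u)=\max(V_X,V_Y)-1/2$, and it has one solution for each $z\in[-1/2,1/2]$. The gaps are $|z|$ at the junction, $1/2$ for leaving the better room, and $1/2-|z|$ for leaving the worse room.

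For $\Delta=1/4$, the set $\mathcal V$ consists of the twins $z=\pm1/4$, and Assumption 2.3 holds. Taking $N=0$ in (6) gives $\Omega(\sqrt T)$ regret with five states, two actions, span at most $1$, gap at least $1/5$, and $\delta=1/2$.

By symmetry, $\Lambda$ is maximal at $1/2$, so $E=E_{\rm id}=\Lambda(1/2)$. Put $a=(1+e^{\beta/2})^{-1}$, $b=(1+e^{\beta/4})^{-1}$ and $k=\sqrt{(1-a)(1-b)}$. The Perron vector of $K_{1/2}$ is constant on the four room states, so its eigenvalue solves $\mu^2-k\mu-2b\sqrt{a(1-b)}=0$. Hence
$$E=-\log\frac{k+\sqrt{k^2+8b\sqrt{a(1-b)}}}{2}.$$
The threshold $\log T/(2E)$ is about $21\log T$ at $\beta=3$ and $11.5\log T$ at $\beta=6$. It grows as $e^{\beta/4}\log T$ for large $\beta$. The estimation-error method asks for exactly twice as many demonstrations.

**Unequal rooms.** Now reduce the reward for leaving $Y$ by $1/4$. Then $\mathcal V$ corresponds to $z\in\{-1/4\}\cup[1/4,1/2]$. Each greedy policy reaches only one room from $u$, so all twins mask each other by Lemma 2.2(a). Thus $E$ is the smallest Bhattacharyya rate.

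Let $v$ have $z\ge1/4$ and let $v'$ have $z=-1/4$. The spectral radius of $K_\alpha$ lies between the largest total weight of a *stay* action and the largest row sum. For fixed $\alpha\in(0,1)$ and $\beta\to\infty$, these two bounds give
$$\Lambda_{v,v'}(\alpha)\sim\min\{\alpha e^{-\beta/4},\ (1-\alpha)e^{-\beta(3/4-z)}\}$$
uniformly in $z$. Taking $\alpha=1/2$ gives $E\sim\frac12e^{-\beta/2}$. Taking $\alpha$ small, together with $E_{\rm id}<2E$, gives $E_{\rm id}\sim e^{-\beta/2}$. So $2E/E_{\rm id}\to1$, and masking nearly doubles the number of demonstrations needed.

**Corridors.** In the first example, let *leave* lead to a corridor of $L\ge1$ states with reward $0$, one corridor for each room. In a corridor, one action returns to the room and the other advances, with the last state advancing to $u$. Then $S=2L+5$, and $z=\pm1/4$ are still $1/4$-strict twins.

Their experts differ only at $u$ and at the last corridor states. Reaching these from a room takes $L$ consecutive mistakes, each of probability $a$. By Harris's inequality, $N$ independent trials contain no such run with probability at least $(1-a^L)^N$. On these trajectories $Q_v=Q_{v'}$. Since $\Lambda$ does not depend on the starting state, (2) gives
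$$E(v,v')\le-\log(1-a^L)\le2e^{-\beta L/2}.$$
By Proposition B.1, bounded regret requires
$$N\ge\big(\tfrac14-o(1)\big)\,e^{\beta(S-5)/4}\log T,$$
even with two actions, span at most $2$, gap at least $1/5$, and $\delta=1/2$.

## 6 Conclusions

Under a uniform gap, polynomial regret arises only near kernels whose Bellman equation has solutions with different greedy policies. Near nondegenerate kernels of this kind, each demonstration reduces the minimax regret by the factor $e^{-E}$ given by (4). The guarantee of [1] has the right form, including its $\sqrt T$ and its exponential dependence on $\beta S$. Its exponent can always be improved, up to $E$ and no further.

**Limitations and future work.** Our constants may be exponential in $S$. Algorithm 1 relies on a minimax argument, and we make no claim that it is efficient. The lower bound needs Assumption 2.3, and we take $\beta$ to be known. We have not determined whether inf-iPSRL itself attains $E$ under some episode schedule.

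## A Proofs of Lemmas 2.1, 2.2 and 3.1

*Proof of Lemma 2.1.* If $\|\theta-P\|\le p/2$, every transition possible under $P$ has probability at least $p/2$ under $\theta$. Following shortest paths gives (A1) and (A4), and reaches any target $s'$ in expected time at most $S/\delta$.

Every solution satisfies $v(s)\ge-1+\theta_{s,a}v$. Optional stopping gives $v(s)\ge v(s')-S/\delta$, so all solutions have span at most $S/\delta$. In particular, $\mathcal V$ is bounded.

The Bellman equation and the strictness inequalities pass to limits. Hence $\mathcal V$ is closed, and as $\eta\to0$ every limit point of the functions $v_\theta$, $\theta\in\Theta_\eta$, lies in $\mathcal V$. This gives the two approximations. The greedy policies agree once $\|q_\theta-q_v\|<\Delta/2$. ∎

*Proof of Lemma 2.2.* Part (a) follows by subtracting the definitions of the gaps.

For (b), average (a) with $a=\pi'(s)$ over the stationary distribution of the class. This gives $\gamma_v(s,\pi'(s))=0$ throughout the class, so $\pi'=\pi$ there. Then $d$ is harmonic on an irreducible class, hence constant on it.

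For (c), part (b) shows that both policies have the same unique recurrent class $Y$. Iterating $\theta_\pi d\le d\le\theta_{\pi'}d$ gives $d(Y)\le d\le d(Y)$. ∎

*Proof of Lemma 3.1.* The sum in (2) equals $(K_\alpha^N\mathbf1)(\bar s_0)$. The matrix $K_\alpha$ is irreducible, so comparing $\mathbf1$ with its Perron vector proves (2). Hölder's inequality then gives concavity. Differentiability holds because the Perron eigenvalue is simple.

The matrices $K_0$ and $K_1$ are stochastic. For $0<\alpha<1$, all row sums are at most one, and they are smaller where the experts differ. Thus $\operatorname{sr}(K_\alpha)<1$.

Finally, changing $q$ by at most $\xi$ changes each Boltzmann probability by a factor of at most $e^{2\beta\xi}$. For $\alpha\in[0,1]$, the same then holds for the entries of $K_\alpha$ and for its spectral radius. ∎

## B Proof of the lower bound in Theorem 3.2

Inequality (6) follows by applying the next proposition to a nearly minimizing pair in (4).

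**Proposition B.1.** *Let Assumption 2.3 hold, let $(v,v')$ be twins, and fix $\zeta,\eta>0$. For all $N,T$ there are $\theta,\theta'\in\Theta_\eta$, with relative values within $\eta$ of $v,v'$, such that under the uniform prior on them every algorithm has*
$$\mathfrak{BR}_T\ge c\,e^{-(E(v,v')+\zeta)N}\sqrt T-C.$$

Write $\pi=\pi_v$, $\pi'=\pi_{v'}$, $d=v'-v$, $\rho=\rho_P$, $\bar\alpha=\bar\alpha(v,v')$ and $E_0=E(v,v')$. The construction has two versions.

In the *plain* version, available for all twins, $u$ is any state with $\pi(u)\ne\pi'(u)$, and $U=\emptyset$. In the *masked* version, used when $\bar\alpha=1/2$, the state $u$ satisfies (3) and $U=U_v(u)$. In both versions $u$ belongs to no class, and each class is contained in $U$ or disjoint from it.

**Step 1: making the masking strict.** In the masked version we may assume that
$$d(u)>d(Y)\quad\text{for every class }Y\subseteq U.\tag{7}$$
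To see this, let $H_Z(s)$ be the probability of absorption in the class $Z$ under $P_{\pi'}$. Iterating Lemma 2.2(a) gives
$$d(u)<(P_{\pi'}d)(u)\le\sum_ZH_Z(u)\,d(Z).$$
So some class $Z$ has $H_Z(u)>0$ and $d(Z)>d(u)$. By (3), it is disjoint from $U$.

Since $P_{\pi'}H_Z=H_Z$, for small $\kappa>0$ the function $v'+\kappa H_Z$ is a $(\Delta-\kappa)$-strict solution with greedy policy $\pi'$. Replacing $v'$ by it gives (7). Take $\kappa\le\min\{\eta/2,\zeta/(6\beta)\}$. By Lemma 3.1, the function $\Lambda=\Lambda_{v,v'}$ of the new pair satisfies
$$\max_{[0,\bar\alpha]}\Lambda\le E_0+\zeta/3.\tag{8}$$
In the plain version we leave $v'$ unchanged, and (8) holds by definition.

**Step 2: the two kernels.** Choose a state $y$ in each class as in Assumption 2.3, and let $\mathcal Y$ be the set of these states. Write $P_y=P_{y,\pi(y)}$, and choose $y^\pm$ in its support with $v(y^+)\ne v(y^-)$. Define two signed measures of total mass zero:
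$$\psi_y=\frac{\mathbf e_{y^+}-\mathbf e_{y^-}}{v(y^+)-v(y^-)},\qquad \chi_y=\mathbf e_u-P_y-\big(v(u)-P_yv\big)\psi_y.$$
Since $d$ is constant on the class of $y$,
$$\psi_yv=\psi_yv'=1,\qquad\chi_yv=0,\qquad\chi_yv'=d(u)-d(y).$$

Let $h$ be the expected hitting time of $\mathcal Y$ under $P_{\pi'}$, with $h=0$ on $\mathcal Y$, and put $\tau_y=1+P_yh$. For $0<g\le g_0$, where $g_0$ is a small constant, set $w=v'-gh$ and
$$(\ell_y,b_y)=\begin{cases}\big(g\tau_y/(\chi_yw),\ 0\big),&y\in U,\\[2pt] \big(g,\ g(\tau_y-\chi_yw)/(\psi_yw)\big),&y\notin U.\end{cases}$$
By (7) and $\psi_yw=1+O(g)$, we have $\ell_y\asymp g$ and $b_y=O(g)$, with constants independent of $g$.

Define $\theta,\theta'$ by replacing the rows $P_y$ with
$$\theta_y=P_y+\ell_y\chi_y,\qquad\theta'_y=\theta_y+b_y\psi_y,$$
and leaving all other rows unchanged. For small $g_0$ these are probability vectors, and both give mass $\ell_y$ to $u$. They differ only at $y^\pm$, where their entries are bounded away from zero. Hence $\mathrm{KL}(\theta_y\|\theta_y')=O(g^2)$, and this divergence is zero for $y\in U$.

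Since $\theta_yv=P_yv$, the pair $(\rho,v)$ solves the Bellman equation of $\theta$ with unchanged gaps. For $\theta'$, we claim that
$$r(s,\pi'(s))+\theta'_{s,\pi'(s)}w=\rho+g+w(s)\quad\text{for all }s.$$
Off $\mathcal Y$, this follows from $P_{\pi'}h=h-1$. On $\mathcal Y$, it follows from $(\theta'_y-P_y)w=g\tau_y$. The gaps of the other actions change by $O(g)$, so $w$ is a strict solution for $\theta'$ with greedy policy $\pi'$.

Every state can reach $u$ under $\theta_\pi$ and under $\theta'_{\pi'}$, so each chain has one recurrent class. Lemma 2.2(c) gives $v_\theta=v$ and $v_{\theta'}=w$, up to constants. For small $g_0$, both kernels therefore lie in $\Theta_\eta$ and have relative values within $\eta$ of the original twins.

The positive transition probabilities of $P$ and the experts' action probabilities have changed by factors $1+O(g)$. Reducing $g_0$ if needed, we obtain
$$\mathbb P_\theta(D)\ge e^{-\zeta N/3}Q_v(D),\qquad\mathbb P_{\theta'}(D)\ge e^{-\zeta N/3}Q_{v'}(D).\tag{9}$$

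**Step 3: the online trade-off.**

**Lemma B.2.** *There are positive constants $g_*,g_0,T_0,c$ with the following property. Let $T\ge T_0$ and $g=g_*\lambda/\sqrt T\le g_0$, where $\lambda=1$ in the plain version and $\lambda\ge1$ in the masked version. Every algorithm without demonstrations has*
$$G_T(\theta)\ge c\sqrt T/\lambda\qquad\text{or}\qquad G_T(\theta')\ge c\lambda\sqrt T.$$
*In the plain version, this remains true if the algorithm receives $T$ independent samples from every row.*

*Proof.* Let $M$ and $M'$ count the steps that disagree with $\pi$ and with $\pi'$. All nonzero gaps are at least $\Delta/2$. It thus suffices to show that $\mathbb E_\theta M\le c_1/g$ implies $\mathbb E_{\theta'}M'\ge c_2gT/2$, for suitable constants $c_1,c_2$.

From any state, the chain $\theta_\pi$ reaches $u$ within $S$ steps with probability at least $c_3g$. Any action at $u$ contributes to $M+M'$. Couple the agent with this chain until its first deviation from $\pi$. Then each block of $S+1$ steps contributes to $M+M'$ with conditional probability at least $c_3g$.

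Since $gT\ge g_*\sqrt{T_0}$, binomial concentration gives $\mathbb P_\theta(M+M'\ge2c_2gT)\ge0.9$ for $c_2=c_3/(8(S+1))$ and large $T_0$. By Markov's inequality, $\mathbb P_\theta(M>c_2gT)\le c_1/(c_2g_*^2)\le0.1$ for small $c_1$. Therefore
$$\mathbb P_\theta(M'\ge c_2gT)\ge0.8.\tag{10}$$

Let $J$ count the steps with $s_t\notin U$ and $a_t=\pi(s_t)$. By the chain rule, the divergence between the laws of the observations under $\theta$ and $\theta'$ is $O(g^2\,\mathbb E_\theta J)$. In the plain version this is $O(g^2T)=O(g_*^2)$, and the extra samples add another $O(g_*^2)$.

In the masked version, let $f$ be the expected hitting time of $U$ under $\theta_\pi$, so that $\|f\|=O(1/g)$. The set $U$ is closed under $\theta_\pi$, hence $f-\theta_\pi f=\mathbf1_{U^c}$. Telescoping $f(s_t)$ gives
$$\mathbb E_\theta J\le\|f\|\,(1+\mathbb E_\theta M),$$
and the divergence is $O(g+c_1)$.

Choose $g_*$ first, then $c_1$ and $g_0$, and finally $T_0$, so that the divergence is at most $0.18$. Pinsker's inequality and (10) give $\mathbb P_{\theta'}(M'\ge c_2gT)\ge1/2$. ∎

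**Step 4: averaging over the demonstrations.** Let $\alpha$ maximize $\Lambda$ on $[0,\bar\alpha]$. Either $\Lambda'(\alpha)=0$, or $\alpha=\bar\alpha=1/2$ and $\Lambda'(\alpha)>0$. Put $\lambda=e^{N\Lambda'(\alpha)/2}$ and $g=g_*\lambda/\sqrt T$.

In both cases $\lambda$ is admissible in Lemma B.2, and $\lambda^{2\alpha-1}=1$. Concavity gives $\Lambda'(1/2)/2\le\Lambda(1/2)$, so also $\lambda\le e^{N\Lambda(\alpha)}$.

If $g>g_0$ or $T<T_0$, then (8) shows that $e^{-(E_0+\zeta)N}\sqrt T=O(1)$. The proposition then holds with the kernels built for $g_0$, because $\mathfrak{BR}_T\ge-\bar v$.

Otherwise, apply Lemma B.2 to the online algorithm obtained by fixing $D$. With (1) and (9), this gives
$$\mathfrak{BR}_T+\bar v\ge c\,e^{-\zeta N/3}\sqrt T\sum_D\min\{Q_v(D)/\lambda,\ \lambda Q_{v'}(D)\}.\tag{11}$$

Let $\Gamma=\log(\lambda^2Q_{v'}/Q_v)$ on the common support of the two laws. Since $\lambda^{2\alpha-1}=1$, each minimum in (11) is at least $Q_v^{1-\alpha}Q_{v'}^\alpha e^{-|\Gamma|}$. Under the probability law proportional to $Q_v^{1-\alpha}Q_{v'}^\alpha$, equation (2) gives, for each fixed $t$,
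$$\mathbb E\,e^{t\Gamma}\asymp\exp\!\big(N[\,t\Lambda'(\alpha)-\Lambda(\alpha+t)+\Lambda(\alpha)\,]\big).$$
The bracket is $o(|t|)$ as $t\to0$. The exponential Markov inequality, with small $t$ of either sign, shows that $\Gamma/N\to0$ in probability. Consequently
$$\sum_D\min\{Q_v/\lambda,\ \lambda Q_{v'}\}\ge c\,e^{-(\Lambda(\alpha)+\zeta/3)N}\tag{12}$$
for large $N$, and for all $N$ after reducing $c$. Combining (8), (11) and (12) proves Proposition B.1. ∎

## C Proof of the upper bound in Theorem 3.2

*Proof of Lemma 4.1.* If $\epsilon<1/T$, always playing $\pi$ suffices. Assume $\epsilon\ge1/T$.

We use Theorem 3.1 of [1] with an empty dataset. Under (A1)–(A2), it states that posterior sampling with $K$ predetermined episodes of length at most $L$ has
$$\mathfrak{BR}_T\le3\bar v+2\bar v\Big(\varepsilon K+\sqrt{\varepsilon S^2AT\log(2SAKT)\big[1+\log(1+\tfrac T{SA})\big]}+SAL\log_2(1+\tfrac T{SA})\Big).$$
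Here $\varepsilon$ is the probability that two independent draws from the prior have different optimal policies. For $\varepsilon\le2\epsilon$ and constant episode length $\lceil\sqrt{\epsilon T}\rceil$, the bound is $O(\omega\sqrt\epsilon)$.

Let $k(\theta)=1$ if $\pi_\theta=\pi$, and $k(\theta)=\epsilon$ otherwise. Given a finitely supported prior $\mu$, complete the measure $k\mu$ to a probability measure by adding mass at a kernel with optimal policy $\pi$. The resulting prior has $\varepsilon\le2\epsilon$. By (1) and $G_T\ge0$, posterior sampling for that prior satisfies $\mathbb E_\mu[kG_T]=O(\omega\sqrt\epsilon)$.

There are finitely many deterministic algorithms with horizon $T$, and the losses are bounded. The minimax theorem therefore provides one randomized algorithm with $\sup_\theta k(\theta)G_T(\theta)=O(\omega\sqrt\epsilon)$. ∎

*Proof of Lemma 4.2.* Write $\pi=\pi_i$, $\theta_s=\theta_{s,\pi(s)}$, $\theta'_s=\theta'_{s,\pi(s)}$ and $d=v_{\theta'}-v_\theta$. Let $B=\{u:\pi_i(u)\ne\pi_j(u)\}$.

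Condition (3) fails on the compact set $\mathcal V_i\times\mathcal V_j$, so it fails by a uniform margin. By Lemma 2.1, there is thus a $\kappa>0$ with the following property for all small $\eta$: from each $u\in B$, a path of $P_\pi$ of length less than $S$ leads to a state $s$ with $d(s)\ge d(u)+\kappa$.

Telescope any function $f$ along the phase. At most $\omega$ steps deviate from $\pi$, and $\theta'$ fits, so
$$\sum_sn(s)\big(\theta'_sf-f(s)\big)=O(\omega\|f\|).\tag{13}$$
Taking $f$ to be the indicator of $s'$ gives
$$n(s)=O(n(s')+\omega)\quad\text{whenever }P_\pi(s,s')>0.\tag{14}$$
Both kernels fit, so $n(s)(\theta'_s-\theta_s)v_\theta=O(\omega)$. Subtracting their Bellman equations yields
$$n(s)\big(\theta'_sd-d(s)\big)=n(s)\big(\rho_{\theta'}-\rho_\theta-\gamma_{\theta'}(s,\pi(s))\big)+O(\omega).\tag{15}$$

If $\rho_{\theta'}\le\rho_\theta$, sum (15) and use (13). This gives $\sum_sn(s)\gamma_{\theta'}(s,\pi(s))=O(\omega)$, which proves the lemma in this case.

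Suppose instead that $\rho_{\theta'}>\rho_\theta$. Then the left side of (15) is at least $-O(\omega)$ for $s\notin B$. Fix $u\in B$ and its path. The running maximum of $d$ along the path increases by at least $\kappa/S$ on some edge $x\to x'$. Let $\tau$ be its value just before that edge, so that
$$\tau\ge\max\{d(u),d(x)\},\qquad d(x')\ge\tau+\kappa/S.$$
Apply (13) to $f=(d-\tau)_+$. The terms of the sum satisfy the following bounds.

- The state $x$ contributes at least $n(x)\,p\kappa/(2S)$.
- Every other state with $d(s)\le\tau$ contributes a nonnegative amount.
- A state $s\notin B$ with $d(s)>\tau$ contributes at least $-O(\omega)$, because there $\theta'_sf-f(s)\ge\theta'_sd-d(s)$.
- A state $s\in B$ with $d(s)>\tau$ contributes at least $-O(n(s))$.

Using (14) along the path from $u$ to $x$, we conclude that
$$n(u)=O\Big(\omega+\sum_{u'\in B:\ d(u')>d(u)}n(u')\Big).$$
Induction over $B$ in decreasing order of $d$ finishes the proof. ∎

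*Proof of (5).* For cells with $\pi_i\ne\pi_j$, definition (4) and Lemma 3.1 provide $\alpha_{ij}\in[0,1]$ such that
$$\Lambda_{v_i,v_j}(\alpha_{ij})\ge E-2\beta\xi,\qquad\text{with }\alpha_{ij}\le1/2\text{ if }i\rhd j.$$
Put $F_{ij}=W_i^{1-\alpha_{ij}}W_j^{\alpha_{ij}}$. Its sum over $D$ equals $e^{4\beta\xi N}(\tilde K^N\mathbf1)(\bar s_0)$, where $\tilde K$ is $K_{\alpha_{ij}}$ with $P+\eta$ in place of $P$. The spectral radius is continuous and $6\beta\xi<\zeta$, so for small $\eta$,
$$\sum_DF_{ij}(D)=O\big(e^{-(E-\zeta)N}\big).\tag{16}$$

Let the true kernel be $\theta'\in\Theta^j$, and fix $D$. By the maximal Azuma–Hoeffding inequality, $\theta'$ fits at all times of all phases, except with probability $O(e^{-2\omega^2/T})=O(1/T)$. The exceptional event contributes $O(1)$ to $G_T$. Outside it, no phase after $j$ begins.

Consider a phase $i\preceq j$. We bound its expected sum of gaps, including any fallback it triggers. We then multiply by $\mathbb P_{\theta'}(D)\le W_j\le W_i$. By Lemma 4.1, a fallback costs $O(\omega)$ in expectation.

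*Case 1: $\pi_i=\pi_j$.* The phase costs $O(\omega\sqrt{\epsilon_i})$ by Lemma 4.1, since stopping early only reduces a sum of nonnegative gaps. Each deviation costs at least $\Delta/2$, so the fallback has probability $O(\sqrt{\epsilon_i})$. The total is $O(\omega\sqrt{\epsilon_i})$. Either $\epsilon_i=0$, or $\epsilon_i=W_l/W_i\le1$ for some $l$ with $i\rhd l$. In the latter case,
$$W_j\sqrt{\epsilon_i}\le W_i\,(W_l/W_i)^{1/2}\le F_{il}.$$

*Case 2: $i\rhd j$.* Here $\epsilon_i\ge W_j/W_i$, so the total is $O(\omega\sqrt{W_i/W_j})$. Since $\alpha_{ij}\le1/2$,
$$W_j\sqrt{W_i/W_j}=W_i\,(W_j/W_i)^{1/2}\le F_{ij}.$$

*Case 3: $\pi_i\ne\pi_j$ and $i\not\rhd j$.* Outside the exceptional event, Lemma 4.2 applies just before the last step of the phase. Hence the phase contains $O(\omega)$ suboptimal actions, and the total is $O(\omega)$. Moreover, $W_j\le F_{ij}$.

Summing over phases and over $D$, and using (16), gives $G_T(\theta')=O(1+\omega e^{-(E-\zeta)N})$. With (1), this proves (5). ∎

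## D Proofs of Corollary 3.4 and Proposition 3.6

*Proof of Corollary 3.4.* By (A4), uniformly random actions reach any state within $S$ steps with probability at least $\delta A^{-S}$. This persists on the closure of $\Theta$, which therefore consists of communicating kernels.

For each $P$ in the closure, choose a radius $\eta_P$ at which (5) holds with exponent $E'$. If $P$ has no twins, choose it so that a single policy is optimal throughout the local family. Cover the closure by finitely many open balls of radii $\eta_P/3$, and let $\eta_{\min}$ be the smallest $\eta_P$ used.

Playing uniformly for $O(\log T)$ steps estimates the kernel to within $\eta_{\min}/3$, with failure probability $O(1/T)$. On success, the estimate is within $2\eta_P/3$ of some center $P$, and the true kernel is within $\eta_P$ of any such center. Run the algorithm for that center from the current state. ∎

*Proof of Proposition 3.6.* For the lower bound, apply the plain construction with a small fixed $g$ to twins attaining $E_{\rm id}$. Under the uniform prior,
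$$\varepsilon=\sum_D\frac{\mathbb P_\theta(D)\,\mathbb P_{\theta'}(D)}{\mathbb P_\theta(D)+\mathbb P_{\theta'}(D)}\ge\frac12\sum_D\min\{\mathbb P_\theta(D),\mathbb P_{\theta'}(D)\}.$$
Now use (9) and (12), with $\lambda=1$ and $\alpha$ maximizing $\Lambda$ on $[0,1]$.

For the upper bound, estimate the optimal policy by that of a cell with the largest weight. On $\Theta^j$, the error probability is at most
$$\sum_{i:\,\pi_i\ne\pi_j}\ \sum_D\min\{W_i,W_j\}.$$
This is $O(e^{-(E_{\rm id}-\zeta)N})$ by the proof of (16), with each $\alpha_{ij}$ chosen freely in $[0,1]$. The posterior sample and the true kernel have the same law given $D$, so $\varepsilon$ is at most twice the error probability of any estimator [1, Lemma 3.5].

The inequality $E\le E_{\rm id}$ is immediate from (4). For the other one, take twins minimizing $\Lambda_{v,v'}(1/2)$. Their function $\Lambda$ is concave, vanishes at $0$ and $1$, and has a positive maximum at some $\alpha^*\in(0,1)$. Hence
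$$E\ \ge\ \Lambda(1/2)\ \ge\ \frac{\Lambda(\alpha^*)}{2\max\{\alpha^*,1-\alpha^*\}}\ >\ \frac{\Lambda(\alpha^*)}2\ \ge\ \frac{E_{\rm id}}2.\qquad∎$$
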